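\documentclass[aps,pre,onecolumn,amsmath]{revtex4}
\usepackage{amssymb}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Var}{\operatorname{Var}}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{The Cost of Decorrelating Local Network Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A critically loaded buffer of size $L$ that discards packets only when it is full loses a fraction of about $\sigma^2/2L$ of them, and these losses are strongly correlated in time. We determine how far the correlations can be reduced by discarding packets early. We assume exactly critical load, packets of unit length, and independent, identically distributed inter-arrival times with variance $\sigma^2>0$ and a finite third moment. We optimize over {\em all} stationary causal dropping rules. For each fixed $k\ge2$ and $L\to\infty$, the least loss probability at which the fates of any $k$ packets can be made independent is $(\sigma^2/2L)[\lfloor k/2\rfloor\ln(L/\ln L)+O(1)]$. Knowledge of future traffic does not change the leading term. For $2\le F\le L/3$ we also find, to the same accuracy, the least loss probability at which the variance-to-mean ratio of the losses is at most $F$ in every time window.
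\end{abstract}

\maketitle

\section{Introduction}

The damage done by data loss in a packet-switched network depends on how the losses are arranged in time as well as on their number. Error-correcting codes repair isolated losses more easily than bursts. Congestion control protocols such as TCP read losses as signals and can overreact to a cluster of them. It is therefore important to know which features of the loss statistics are forced by the finite memory of a router, and which can be removed by design.

Stepanenko, Constantinou, Yurkevich and Lerner \cite{SCYL} studied these statistics for a single buffer near critical load, in a diffusion description (see also Refs.~\cite{Yur06,Ler08}). At the critical point a buffer holding $L$ packets loses a fraction $\sigma^2/2L$ of the traffic, where $\sigma^2$ is the variance of the input per packet. They found that, although the input has no memory, the loss correlator decays only as the inverse square root of time, up to times of order $L^2$. The variance-to-mean ratio of the losses grows to $2L/3$, whereas for independent rare losses it would be close to $1$. The long-time variance had also been obtained in queueing theory \cite{BW92,Wil92}. The authors of Ref.~\cite{SCYL} regard these strong fluctuations and long memory as unavoidable in packet-switched networks.

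Their buffer uses the {\em drop-tail} rule: a packet is discarded only if it does not fit. A router may, however, discard packets earlier, at random, and in the light of its whole history. In this paper we ask how much any such rule can improve the statistics. We treat a critically loaded buffer with packets of equal length and renewal arrivals whose gaps have a finite third moment.

We will show that the strong fluctuations are indeed unavoidable as long as the loss probability stays within a constant factor of its drop-tail value: under every stationary causal rule the variance-to-mean ratio then reaches order $L$. At the price of a logarithmic factor, on the other hand, the correlator can be made to vanish {\em exactly, at every nonzero lag}. More generally, for fixed $k\ge 2$ the factor that is necessary and sufficient to make any $k$ loss events independent is
\begin{equation}
\lfloor k/2\rfloor\,(\ln L-\ln\ln L)+O(1).
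\label{headline}
\end{equation}
Each even order of independence thus has the same price, and the following odd order changes only the bounded term.

Early dropping goes back at least to the RED algorithm \cite{FJ93}. The clustering of losses has been computed or simulated for particular rules \cite{BMB00,WJC04,CA23}, and rules that shape the gaps between losses have been proposed \cite{MOB00}. Optimal control of Brownian motion in an interval has been studied for costs that are local in time, such as a function of the drift plus a charge for overflow \cite{AHS05}, or the kinetic energy \cite{LS15}. Our problem differs from these in that it constrains all lags at once, and the rule may use unbounded memory to meet the constraints. We know of no earlier bound of this kind that is valid for all dropping rules, and of no earlier rule that gives exactly uncorrelated losses at a vanishing loss probability.

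The construction is related to the theory of $k$-wise independent bits. Moment bounds are a standard tool there, and the pairing of even and odd orders is known from the problem of maximizing the probability that all bits equal $1$ \cite{BGP12,PYY11}. Random walks with $k$-wise independent steps are known to be capable of very atypical behavior \cite{BKR06}. Prescribing low-order correlations is the realizability problem for point processes \cite{KLS07}. Here the bits must in addition be produced in real time and keep a queue, driven by traffic we do not control, below a hard limit.

\section{The Model}

We use the renewal model of Ref.~\cite{SCYL} with packets of unit length and an output link of unit speed. The buffer size $L$ is measured in packets. The gap between packets $n$ and $n+1$ is $\eta_n\ge0$. The gaps are independent and identically distributed, with
\begin{equation}
\E\eta_n=1,\qquad \Var\eta_n=\sigma^2>0,\qquad \E\eta_n^3<\infty .
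\label{input}
\end{equation}
These assumptions hold throughout. Poisson arrivals are an example, with $\sigma^2=1$. We put $X_n=1-\eta_n$, so that $X_n\le1$ and $\E X_n=0$.

Let $\ell_n\ge0$ be the queue length found by packet $n$. Let $D_n=1$ if this packet is discarded and $D_n=0$ otherwise. Then
\begin{equation}
\ell_{n+1}=(\ell_n+X_n-D_n)^+,\qquad \ell_n+1-D_n\le L .
\label{queue}
\end{equation}
A {\em rule} is any jointly stationary process $(\eta_n,\ell_n,D_n)_{n\in\mathbb Z}$ that satisfies (\ref{queue}). It is {\em causal} if, for each $n$, the future gaps $(\eta_i)_{i\ge n}$ are independent of $(\eta_{i-1},\ell_i,D_i)_{i\le n}$. Memory and randomization are unrestricted. The loss probability, the number of losses in a window, and its variance-to-mean ratio are
\begin{equation}
r=\E D_0,\qquad N_t=\sum_{n=1}^tD_n,\qquad \chi_t=\frac{\Var N_t}{rt}.
\end{equation}
Summing (\ref{queue}) gives
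\begin{equation}
X_1+\dots+X_t\le L+N_t ,
\label{balance}
\end{equation}
which shows in particular that $r>0$. The losses are {\em $k$-wise independent} if any $k$ of the variables $D_n$ are independent. For $k=2$ this means that the loss correlator vanishes at all nonzero lags.

Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on the law of $\eta_n$ and on the order ($k$ or $p$) under discussion. They may change from line to line.

We shall compare the buffer with an infinite one from which a small amount $\rho>0$ is removed at each arrival. Its content is the stationary solution of
\begin{equation}
W_{n+1}=(W_n+X_n-\rho)^+ .
\label{W}
\end{equation}
The variable $W_n$ is a function of the past gaps, and it vanishes infinitely often in both time directions. It has the law of $\sup_{t\ge0}R_t$, where $R_t$ denotes a sum of $t$ consecutive terms $X_i-\rho$.

By (\ref{input}), $\ln\E e^{\theta X_n}=\sigma^2\theta^2/2+O(\theta^3)$ for $0\le\theta\le1$. Hence for small $\rho$ the equation $\E e^{\gamma R_1}=1$ has a unique positive root, and
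\begin{equation}
\gamma=\gamma(\rho)=\frac{2\rho}{\sigma^2}+O(\rho^2),\qquad
\E e^{a\gamma R_t}\le e^{-c\rho^2t}.
\label{gamma}
\end{equation}
Here $a\in(0,1)$ is fixed, and $c$ and the required smallness of $\rho$ depend on $a$. The steps of $R_t$ are at most $1$, so optional stopping of the martingale $e^{\gamma R_t}$ gives the classical bounds \cite{Kin64}
\begin{equation}
e^{-\gamma(b+1)}\le\Prob(W_0\ge b)\le e^{-\gamma b}\qquad(b>0).
\label{tail}
\end{equation}
The maximal inequality for the supermartingale $e^{\gamma R_t/2}$ gives
\begin{equation}
\Prob\Bigl(\sup_{t\ge t_0}R_t\ge-1\Bigr)\le Ce^{-c\rho^2t_0}.
\label{late}
\end{equation}

\section{Statistics of losses}

We first bound the fluctuations of losses under an arbitrary causal rule. We then deduce the cost of reducing the variance, and finally the cost of removing correlations altogether.

\subsection{Fluctuations under an arbitrary rule}

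\begin{theorem}\label{th:ineq}
Assume (\ref{input}) and fix $p\ge2$. There are $c,r_*>0$, independent of $L$, such that every causal rule with $r\le r_*$ satisfies
\begin{equation}
\E|N_m-rm|^p\ge c\,r^{-p}e^{-\gamma(r)L},\qquad m=\lceil r^{-2}\rceil .
\label{ineq}
\end{equation}
\end{theorem}

\begin{pf}
Take $\rho=r$ in (\ref{W}), and let $\mathcal P$ be the transition operator of $W$. Put $b=L+2/\gamma$ and $\alpha=\Prob(W_0\ge b)$. By (\ref{tail}), $\alpha$ is within constant factors of $e^{-\gamma L}$. Define
\[
f(w)=\one\{w\ge b\}-\alpha'\,\one\{w<1/\gamma\},\qquad
\alpha'=\frac{\alpha}{\Prob(W_0<1/\gamma)}\le2\alpha .
\]
This function is nondecreasing, and $\E f(W_0)=0$.

First we estimate how fast $\mathcal P^tf$ decays. Let $g_t(w)=\mathcal P^tf(w)-\mathcal P^tf(0)$. Run two copies of (\ref{W}) from $w$ and from $0$ with the same gaps. They stay ordered, and if they differ at time $t$ then the upper one equals $w+R_t>0$. Therefore
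\[
0\le g_t(w)\le\Prob(w+R_t\ge b)+2\alpha\,\Prob(w+R_t>0).
\]
Let $q=p/(p-1)\in(1,2]$ and $a=(1+1/q)/2<1$. The exponential Markov inequality and (\ref{gamma}) give $g_t\le e^{-cr^2t}\Phi$, where
\[
\Phi(w)=\min\{e^{a\gamma(w-b)},e^{\gamma(w-b)/4}\}+2\alpha e^{\gamma w/4}.
\]
The function $\Phi$ is increasing, and by (\ref{tail}) $\gamma W_0$ is stochastically smaller than a standard exponential variable. Since $qa>1>q/4$,
\[
\E\Phi(W_0)^q\le Ce^{-\gamma b}\int_{-\infty}^\infty\min\{e^{qay},e^{qy/4}\}e^{-y}\,dy+C\alpha^q\le C\alpha .
\]
As $\mathcal P^tf=g_t-\E g_t(W_0)$, it follows that
\begin{equation}
\|\mathcal P^tf(W_0)\|_q\le2\|g_t(W_0)\|_q\le C\alpha^{1/q}e^{-cr^2t}.
\label{decay}
\end{equation}
The sum $g=\sum_{t\ge0}g_t$ converges pointwise and in $L^q$. It satisfies $g\ge0$, $g(0)=0$ and $g-\mathcal Pg=f$.

Next we compare the two queues. The difference $Z_n=W_n-\ell_n$ has moments of all orders. If $W_1>0$, then $Z_1\le Z_0+D_0-r$ by (\ref{queue}) and (\ref{W}). If $W_1=0$, then $g(W_1)=0$. In either case
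\[
Z_1g(W_1)\le(Z_0+D_0-r)\,g(W_1).
\]
Take expectations, using stationarity on the left and causality on the right. Since $g-\mathcal Pg=f$ and $\E(D_0-r)=0$, we obtain
\begin{equation}
\E[Z_0f(W_0)]\le\E[(D_0-r)\mathcal Pg(W_0)]=\sum_{t\ge1}\E[(D_0-r)f(W_t)].
\label{sumrule}
\end{equation}
We have $Z_0\ge2/\gamma$ when $W_0\ge b$, and $Z_0<1/\gamma$ when $W_0<1/\gamma$. The left side of (\ref{sumrule}) is therefore at least $\alpha/\gamma$. On the right we group the lags into blocks of length $m$. By stationarity, causality, H\"older's inequality and (\ref{decay}), the right side equals
\[
\sum_{i\ge0}\E\bigl[(N_m-rm)\,\mathcal P^{im}f(W_{m+1})\bigr]\le C\alpha^{1/q}\|N_m-rm\|_p .
\]
Thus $\|N_m-rm\|_p\ge c\,\alpha^{1/p}/\gamma$, which is (\ref{ineq}).
\end{pf}

For $p=2$ the theorem reads $\chi_m\ge ce^{-\gamma(r)L}/r$. If $r$ is at most a fixed multiple of $1/L$, this bound is at least a fixed multiple of $L$, the order found in Ref.~\cite{SCYL} for drop-tail. The next result shows that the bound gives the correct trade-off all the way down to $\chi$ of order one.

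\begin{theorem}\label{th:fano}
Assume (\ref{input}). Let $r(L,F)$ be the infimum of $r$ over causal rules with $\chi_t\le F$ for all $t$. As $L\to\infty$, uniformly in $2\le F\le L/3$,
\begin{equation}
r(L,F)=\frac{\sigma^2}{2L}\Bigl[\ln\frac LF-\ln\ln\frac LF+O(1)\Bigr].
\end{equation}
\end{theorem}

\begin{pf}
Put $M=L/F\ge3$. For the lower bound let $x=2rL/\sigma^2$. We may assume $x\le\ln M$, and then $\gamma(r)L=x+o(1)$. Theorem~\ref{th:ineq} gives $xe^x\ge cM$, so $e^x\ge cM/\ln M$.

For the upper bound put $x=\ln M-\ln\ln M+K$ with a constant $K>0$, and note that $x\ge\max\{1,\frac12\ln M\}$. Let $\rho=\sigma^2x/2L$ and $H=L-2$. The rule simulates a queue $V$ with overflow $A$ and idleness $I$:
\[
V_{n+1}=\min\{H,(V_n+X_n-\rho)^+\},\quad
A_{n+1}=(V_n+X_n-\rho-H)^+,\quad
I_{n+1}=(\rho-V_n-X_n)^+ .
\]
Since $V\le W$, we obtain a stationary version by setting $V=0$ at the zeros of $W$. Note that $\rho+A_n\le1$.

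We convert these amounts into whole packets. Let $\phi_0$ be uniform on $[0,1)$ and independent of the gaps. For all $n\in\mathbb Z$, let $D_n$ and $\phi_n$ be the integer and fractional parts of $\phi_{n-1}+\rho+A_n$. Every $\phi_n$ is uniform and independent of the gaps, so the construction is stationary and causal. For $s\le n$,
\[
\sum_{s\le i<n}(X_i-\rho)\le H+\sum_{s<i\le n}A_i,\qquad
\sum_{s\le i\le n}D_i\ge\sum_{s\le i\le n}(\rho+A_i)-1 .
\]
Hence $\ell_n=\sup_{s\le n}\sum_{s\le i<n}(X_i-D_i)$ obeys $\ell_n-D_n\le H+1$, and (\ref{queue}) holds.

The loss probability is $r=\rho+\bar A$, where $\bar A=\E A_0$. Stationarity gives $\E I_0=\rho+\bar A$. By convexity,
\[
e^{\gamma(V_0+X_0-\rho)}\ge e^{\gamma V_1}+\gamma e^{\gamma H}A_1-\gamma I_1 .
\]
The two exponentials involving $V$ have the same mean, so $\bar A\le\rho/(e^{\gamma H}-1)\le C\rho e^{-x}$. It follows that $2rL/\sigma^2=x+O(1)$.

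Given the gaps, $N_t$ is an unbiased rounding of $\sum_{i=1}^t(\rho+A_i)$, with variance at most its mean. Thus $\Var N_t\le rt+\Var\sum_{i=1}^tA_i$. Since $A_0>0$ implies $V_0=H$, monotonicity in the initial state gives, for $t\ge1$,
\[
\operatorname{Cov}(A_0,A_t)\le\bar A\,\bigl(\E[A_t\mid V_0=H]-\E[A_t\mid V_0=0]\bigr).
\]
The differences on the right are nonnegative. Their sum is at most the mean overflow of the copy started at $H$ before it first empties, which is at most $\E\sup_tR_t\le1/\gamma$. Also $\E A_0^2\le\bar A$. Therefore
\[
\chi_t\le1+(1+2/\gamma)\bar A/\rho\le1+CLe^{-x}/x\le1+Ce^{-K}F .
\]
This is at most $F$ when $K$ is large enough.
\end{pf}

\subsection{The cost of independence}

We now come to the main result.

\begin{theorem}\label{th:main}
Assume (\ref{input}), fix $k\ge2$, and put $j=\lfloor k/2\rfloor$. Let $r_k(L)$ be the infimum of $r$ over causal rules with $k$-wise independent losses. As $L\to\infty$,
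\begin{equation}
r_k(L)=\frac{\sigma^2}{2L}\bigl[\,j\ln L-j\ln\ln L+O(1)\bigr].
\label{main}
\end{equation}
The upper bound is achieved by an ergodic rule. Moreover, every rule with $k$-wise independent losses, causal or not, has
\begin{equation}
r\ge\frac{\sigma^2}{2L}\bigl[\,j\ln L-(2j+1)\ln\ln L-O(1)\bigr].
\label{noncausal}
\end{equation}
\end{theorem}

\begin{pf}[Proof of the lower bounds]
Put $x=2rL/\sigma^2$. We may assume $x\le j\ln L$, so that $r\le C\ln L/L$ and $\gamma(r)L=x+o(1)$. The moments of $N_t$ up to order $2j$ are those of a binomial variable. Hence
\begin{equation}
\E(N_t-rt)^{2j}\le C(rt)^j\qquad(rt\ge1).
\label{binomial}
\end{equation}
For a causal rule, Theorem~\ref{th:ineq} with $p=2j$ now gives $e^{-x}\le Cr^j\le C(\ln L/L)^j$. This is the lower bound in (\ref{main}).

For a general rule take $R_t=\sum_{i=1}^t(X_i-r)$ and $t_0=Cr^{-2}\ln L$ with $C$ large. By (\ref{tail}) and (\ref{late}), with probability at least $ce^{-x}$ there is $t\le t_0$ such that $R_t\ge L+2/r$. Then $N_t-rt\ge2/r$ by (\ref{balance}). If $t'$ is the least multiple of $\lceil r^{-2}\rceil$ with $t'\ge t$, then $N_{t'}-rt'\ge1/r$. There are $O(\ln L)$ possible values of $t'$. For each of them this event has probability at most $C(r\ln L)^j$, by (\ref{binomial}). Thus $e^{-x}\le C(\ln L)^{2j+1}L^{-j}$, which is (\ref{noncausal}).
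\end{pf}

Full independence cannot be obtained at a vanishing loss probability. If all the $D_n$ are independent, (\ref{balance}) gives $(\E e^{X_0})^t\le e^L[1+r(e-1)]^t$ for every $t$. Hence $r\ge(\E e^{X_0}-1)/(e-1)>0$, whatever the size of the buffer.

\subsection{Cancellation of correlations}

It remains to construct the rule in Theorem~\ref{th:main}. It suffices to treat odd $k=2j+1$ with $j\ge1$.

The rule discards a packet whenever one of several {\em layers} asks it to. A layer is a random sequence $\omega\in\{0,1\}^{\mathbb Z}$. One layer reacts to the traffic and protects the buffer. Most of the others are independent of the traffic, and are designed so that their correlations cancel those of the reactive layer.

For a layer $\omega$ and a set $T\subset\mathbb Z$ with $1\le|T|\le k$, define
\begin{equation}
\kappa_\omega(T)=\sum_{S\subset T}(-1)^{|T\setminus S|}\ln\Prob(\omega=0\text{ on }S).
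\label{kappa}
\end{equation}
All the probabilities that occur in this formula below are positive. By M\"obius inversion, $\ln\Prob(\omega=0\text{ on }S)=\sum_{\emptyset\ne T\subset S}\kappa_\omega(T)$. Three properties follow directly:
\begin{enumerate}
\item[(a)] $\kappa$ is additive under the pointwise maximum $\vee$ of independent layers.
\item[(b)] $\omega$ is $k$-wise independent if and only if $\kappa_\omega(T)=0$ whenever $2\le|T|\le k$.
\item[(c)] $\kappa_\omega(T)=0$ if $T$ splits into two nonempty parts on which the restrictions of $\omega$ are independent of each other.
\end{enumerate}
We call $-\kappa_\omega(\{n\})$ the {\em intensity} at $n$.

\medskip\noindent\textit{Layers with prescribed correlations.}
The first lemma says how much correlation a layer of given intensity can carry.

\begin{lemma}\label{lem:real}
There is $c_k>0$ with the following property. Let $J\subset\mathbb Z$ be finite, let $0<\rho\le1/2$, and put $\beta=\rho/\sqrt{1+\rho|J|}$. Suppose that numbers $a(T)$ are given for $T\subset J$, $1\le|T|\le k$, with $|a(T)|\le c_k\beta^{|T|}$. Then there is a layer vanishing outside $J$ such that
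\[
\kappa(T)=a(T)-\rho\,\one\{|T|=1\}\quad(T\subset J),\qquad\kappa(T)=0\quad(T\not\subset J).
\]
Its law has density at most $2$ with respect to the law $\mu$ of independent bits of intensity $\rho$ on $J$.
\end{lemma}

\begin{pf}
Put $y_n=e^\rho(1-\omega_n)-1$ and $y_S=\prod_{n\in S}y_n$. Under $\mu$ the $y_n$ are independent and centered. We claim that every polynomial $Q=\sum_{|S|\le k}b_Sy_S$ satisfies
\begin{equation}
\sum_S|b_S|\beta^{|S|}\le C\|Q\|,
\label{L1}
\end{equation}
where the norm is that of $L^1(\mu)$ and $C$ depends only on $k$. The proof uses the standard devices of symmetrization and decoupling \cite{dlPG}.

Suppose first that $Q=\sum b_ny_n$. Let $\omega'$ be an independent copy of $\omega$ and put $e_n=|\omega_n-\omega_n'|$. The $e_n$ are independent bits with mean comparable to $\rho$. Given them, the nonzero differences are independent fair signs. Khintchine's inequality, $\E|\sum\pm b_n|\ge c(\sum b_n^2)^{1/2}$, followed by the Cauchy--Schwarz and Jensen inequalities, gives
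\[
2\|Q\|\ge c\,\E\Bigl(\sum_nb_n^2e_n\Bigr)^{1/2}
\ge c\sum_n|b_n|\,\E\frac{e_n}{\sqrt{1+\sum_{i\ne n}e_i}}
\ge c\beta\sum_n|b_n| .
\]

In general let $Q_d$ be the part of $Q$ of degree $d$. Resampling each bit with probability $1-s$ defines a contraction of $L^1(\mu)$ that maps $Q$ to $\sum_ds^dQ_d$. Interpolation at $s=0,1/k,\dots,1$ yields $\|Q_d\|\le C\|Q\|$.

For $d\ge1$ color $J$ with $d$ colors, and let $\E_i$ average over the bits of color $i$. The operator $\prod_i(1-\E_i)$ has norm at most $2^d$. It retains exactly those terms of $Q_d$ for which $S$ has one point of each color. Applying the linear case to each color in turn shows that the sum of $|b_S|\beta^d$ over these $S$ is at most $C\|Q_d\|$. Under a uniformly random coloring each $S$ is retained with probability $d!/d^d$. This proves (\ref{L1}).

The required values of $\kappa$ are equivalent to $\E y_S=M_S$ for $1\le|S|\le k$, where
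\[
M_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\prod_{\emptyset\ne T\subset S'}e^{a(T)}
=\sum_{\mathcal T}\prod_{T\in\mathcal T}\bigl(e^{a(T)}-1\bigr).
\]
The last sum is over families $\mathcal T$ of nonempty sets with union $S$. Since $\beta\le1$, we have $|M_S|\le Cc_k\beta^{|S|}$ for $c_k\le1$. For small $c_k$, (\ref{L1}) shows that the functional $Q\mapsto\sum_{S\ne\emptyset}b_SM_S$ has norm at most $1$. By the Hahn--Banach theorem it has the form $\E_\mu[\psi Q]$ with $|\psi|\le1$. Taking $Q=1$ gives $\E_\mu\psi=0$. The law $(1+\psi)\mu$ has the stated properties.
\end{pf}

\noindent\textit{The reactive layer.}
For a constant $K$ to be chosen, set
\begin{equation}
\begin{gathered}
\rho=\frac{\sigma^2}{2L}\bigl[\,j\ln L-j\ln\ln L+K\bigr],\qquad h=\frac1\rho,\qquad m=\lceil\rho^{-2}\rceil,\qquad\Lambda=\ln^3L,\\
B=12k^2+6,\qquad H=L-(B+4)h,\qquad\varepsilon=e^{-\gamma(\rho)H}.
\end{gathered}
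\label{param}
\end{equation}
The constants below do not depend on $K$, provided that $L$ is large enough in terms of $K$. By (\ref{gamma}),
\begin{equation}
\varepsilon\le\delta\rho^j,\qquad\delta=Ce^{-K}.
\label{eps}
\end{equation}
We take $\delta\le1$, so that $\varepsilon\le\rho$. A quantity is {\em negligible} if it is smaller than every power of $1/L$, uniformly in the indices involved.

The reactive layer watches a simulated queue, as in virtual-queue marking schemes \cite{GK99}. Let $i_*$ be the largest integer with $4^{i_*}\le\Lambda$, and put $x_i=H+2h(1-2^{-i})$. Define $u(w)=0$ for $w<H$. For $w\ge H$ define $u(w)=4^i\rho$, where $i$ is the largest index in $\{0,\dots,i_*\}$ with $x_i\le w$. Let
\begin{equation}
V_{n+1}=(V_n+X_n-\rho-u_n/2)^+,\qquad u_n=u(V_n).
\label{V}
\end{equation}
As before $V\le W$, and we take the stationary version that vanishes at the zeros of $W$. A copy of $V$ restarted from $0$ at time $n$ also stays below $W$. It therefore agrees with $V$ from time $n+t$ onwards, except with probability at most
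\begin{equation}
\Prob(W_n+R_t>0)\le\E e^{\gamma W_0/2}\,\E e^{\gamma R_t/2}\le2e^{-ct/m}.
\label{restart}
\end{equation}

An {\em episode} starts when $W$ reaches $[H,\infty)$ for the first time since its last zero, and it ends at the next zero. At its start $V=W\in[H,H+1]$. The {\em profile} of an episode starting at $n$ is the sequence $U$ with $U_t=u_{n+t}$ during the episode and $U_t=0$ otherwise. Thus $(u_n)$ is the sum of the shifted profiles.

The {\em size} $\lambda=\lambda(U)$ is the least $\lambda\ge1$ such that $U\le\lambda\rho$ and $U_t=0$ for $t>\lambda m$. A profile has at most $2\lambda m$ nonzero entries. There are countably many profiles, and $\nu(U)$ denotes the probability that an episode with profile $U$ starts at time $0$.

\begin{lemma}\label{lem:episodes}
For $y\ge0$ we have $\nu\{\lambda>y\}\le C(\varepsilon/m)e^{-c\sqrt y}$. Moreover, $\Prob(V_0>H+2h)$ is negligible.
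\end{lemma}

\begin{pf}
By Kolmogorov's inequality, for small $c$ the walk $R_t$ stays above $-h$ for $t\le cm$ with probability at least $1/2$. With at least this probability, $W$ stays above $H-h>0$ during the first $cm$ steps of an episode. Episodes are disjoint, so the total mass $|\nu|$ satisfies
\[
|\nu|\,cm/2\le\Prob(W_0\ge H-h)\le C\varepsilon .
\]

Now condition on an episode starting at time $0$ and on its past. If $U_t\ne0$, then $W_0+R_t\ge H$ and so $R_t\ge-1$. By (\ref{late}),
\begin{equation}
\Prob(U_t\ne0\text{ for some }t>ym)\le Ce^{-cy}.
\label{duration}
\end{equation}

To bound the height, fix $i\le i_*$. Put $b=4^i\rho/2$ and $\theta=b/(\sigma^2+1)$. Let $\varphi(z)=e^z-1-z$ for $z\ge0$ and $\varphi(z)=0$ otherwise, and put $\Psi_t=\varphi(\theta(V_t-x_i-1))$. Then $\Psi_0=0$. If $V_t<x_i$, then $\Psi_t=\Psi_{t+1}=0$. If $V_t\ge x_i$, then $\Psi_{t+1}\le\varphi(z+\theta(X_t-b))$ with $z=\theta(V_t-x_i-1)$. We have $\varphi'(z)\ge e^z-1$, and $\varphi''\le e^{z+\theta}$ on $(-\infty,z+\theta]$. By Taylor's formula, the conditional mean increment of $\Psi$ is at most
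\[
-\theta b(e^z-1)+\tfrac12\theta^2(\sigma^2+b^2)e^{z+\theta}\le\theta b .
\]
By optional stopping, $V$ reaches $x_{i+1}=x_i+2^{-i}h$ within $2^im$ steps with probability at most
\[
\frac{2^im\,\theta b}{\varphi(\theta(2^{-i}h-1))}\le\frac{C\,32^i}{\varphi(c2^i)}\le Ce^{-c2^i}.
\]
Together with (\ref{duration}), this shows that $V$ reaches $x_{i+1}$ during the episode with probability at most $Ce^{-c2^i}$. The profile can exceed $4^i\rho$ only in that event, and it never exceeds $4^{i_*}\rho$. The first claim follows.

If $V_0>H+2h$, then time $0$ is one of the at most $2\lambda m$ nonzero entries of an episode in which $V$ reaches $x_{i_*+1}$. By the Cauchy--Schwarz inequality this has probability at most $C\varepsilon e^{-c\sqrt\Lambda}$, which is negligible.
\end{pf}

Episodes alone would produce correlations of order $k$ that are too large for Lemma~\ref{lem:real}. Since $k$ is odd, we can cancel these by occasionally {\em lowering} the dropping rate. At each integer time, independently of other times and of the gaps, we start at most one {\em pulse}. For each profile $U$ with $\lambda(U)\le\Lambda$, we start the pulse $U/(4\lambda^2)$ with probability $(4\lambda^2)^k\nu(U)$. By Lemma~\ref{lem:episodes} these probabilities sum to at most $C\varepsilon/m<1$. A pulse has height at most $\rho/4$, its entries sum to at most $h$, and it ends within $\Lambda m$ steps of its start.

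Let $v_n$ be the sum of the pulses at $n$, truncated at $\rho/2$. Put $z_n=u_n-v_n$, so that $|z_n|\le\Lambda\rho$. Given the gaps and the pulses, the reactive layer $\xi$ has independent bits with
\begin{equation}
\Prob(\xi_n=0\mid\text{gaps, pulses})=e^{-\rho/2-z_n}.
\end{equation}

\begin{lemma}\label{lem:xi}
The intensity of $\xi$ is constant and equals $\rho/2+O(\varepsilon\Lambda\rho)$. If $2\le d=|T|\le k$ and $\tau=\diam T/m$, then
\begin{equation}
|\kappa_\xi(T)|\le C\varepsilon\rho^d\bigl[(1+\tau)^{-k}\one\{d<k\}+\rho^{3/4}\bigr].
\label{kxi}
\end{equation}
If $\tau>2k\Lambda$, then $\kappa_\xi(T)$ is negligible.
\end{lemma}

\begin{pf}
Say that an episode or a pulse {\em touches} $T$ if its shifted profile is nonzero somewhere on $T$. Let $N$ be the number of episodes and pulses that touch $T$. By Lemma~\ref{lem:episodes}, $\E N\le C\varepsilon$.

Two episodes can touch $T$ only if $W\ge H$ at two points of $T$ with a zero between them. Started from $0$, $W$ is stochastically smaller than its stationary version. The strong Markov property and (\ref{tail}) therefore bound the probability of this event by $C\varepsilon^2$. At most $k$ episodes touch $T$, and the pulses are independent of the episodes and of each other. Hence $\E N(N-1)\le C\varepsilon^2$.

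When $N\le1$, the product $\prod_{i\in T}z_i$ is the sum of the corresponding products for the individual episodes and negated pulses. When $N\ge2$, the two expressions differ by at most $(N+1)(\Lambda\rho)^d$. Therefore
\begin{equation}
\E\prod_{i\in T}z_i=\sum_U\nu(U)\Bigl[1+(-1)^d(4\lambda^2)^{k-d}\one\{\lambda\le\Lambda\}\Bigr]\sum_{n}\prod_{i\in T}U_{i-n}+O\bigl(\varepsilon^2(\Lambda\rho)^d\bigr).
\label{zmoment}
\end{equation}
The sum over $n$ is at most $2\lambda m(\lambda\rho)^d\one\{\lambda\ge\tau\}$. By Lemma~\ref{lem:episodes}, the main term is $O(\varepsilon\rho^d(1+\tau)^{-k})$. For $d=k$ the bracket vanishes unless $\lambda>\Lambda$, so the main term is then $\varepsilon\rho^k$ times a negligible factor.

For nonempty $S$ with $|S|\le k$ put $M(S)=\E\prod_{i\in S}(e^{-z_i}-1)$. The product vanishes unless $S$ is touched, so
\[
|M(S)|\le C\varepsilon(\Lambda\rho)^{|S|},\qquad
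M(T)=(-1)^d\,\E\prod_{i\in T}z_i+O\bigl(\varepsilon(\Lambda\rho)^{d+1}\bigr).
\]
We have $\Prob(\xi=0\text{ on }S)=e^{-\rho|S|/2}[1+\sum_{\emptyset\ne S'\subset S}M(S')]$, which gives the intensity. Expanding the logarithm in (\ref{kappa}) gives, for $d\ge2$,
\[
\kappa_\xi(T)=\sum_{l\ge1}\frac{(-1)^{l-1}}{l}\sum_{S_1\cup\dots\cup S_l=T}M(S_1)\cdots M(S_l)
=M(T)+O\bigl(\varepsilon^2(\Lambda\rho)^d\bigr).
\]
Since $\varepsilon\le\rho$ and $\Lambda^{k+1}\rho\le\rho^{3/4}$, we obtain (\ref{kxi}).

If $\tau>2k\Lambda$, then $T$ has consecutive points $n<n'$ with $n'-n>2\Lambda m$. No pulse spans this gap. Restart $V$ from $0$ at time $n$. By (\ref{restart}) this changes $\xi$ on $[n',\infty)$ with probability at most $2e^{-c\Lambda}$, and the modified bits there are independent of $\xi$ on $(-\infty,n]$. The probabilities in (\ref{kappa}) exceed $1/2$, so property (c) gives $|\kappa_\xi(T)|\le Ce^{-c\Lambda}$.
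\end{pf}

\noindent\textit{The compensating layers.}
Let $s_*$ be the least integer with $2^{s_*}\ge2k\Lambda$. For $0\le s\le s_*$ and $i\in\mathbb Z$ define
\[
J_{s,i}=[\,i2^sm,(i+2)2^sm)\cap\mathbb Z,\qquad\rho_s=2^{-s}\rho/8 .
\]
Consider a set $T$ with $2\le|T|\le k$ and $\diam T\le2^{s_*}m$. Take the least $s\ge0$ with $\diam T\le2^sm$, and assign $T$ to the interval $J_{s,i}$ with $i=\lfloor\min T/(2^sm)\rfloor$. This interval contains $T$, and $2^s\le2(1+\tau)$.

On each $J_{s,i}$ we place an independent layer from Lemma~\ref{lem:real} with intensity $\rho_s$. We take $a(T)=-\kappa_\xi(T)$ for the sets assigned to that interval, and $a(T)=0$ for all others.

We must check the hypothesis of the lemma. Since $\rho_s|J_{s,i}|=\rho m/4$, its parameter satisfies $\beta\ge c2^{-s}\rho^{3/2}$. By (\ref{eps}) and (\ref{kxi}),
\begin{equation}
\frac{|\kappa_\xi(T)|}{\beta^d}\le C\delta\rho^{\,j-d/2}\bigl[\one\{d\le2j\}+\rho^{3/4}\Lambda^k\bigr]\le C\delta
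\qquad(2\le d\le2j+1).
\label{match}
\end{equation}
We now fix $K$ so large that $C\delta\le c_k$. The case $d=2j$ of (\ref{match}) is what dictates the value of $\rho$ in (\ref{param}).

Each site lies in two intervals of each scale, so these layers have constant total intensity less than $\rho/2$. We add a further layer of independent bits that brings the total to $\rho/2+4\rho/\Lambda$. Let $G$ be the maximum of all these layers and $\xi$. By (a) and Lemma~\ref{lem:xi}, $\kappa_G(T)$ is zero or negligible for every $T$ with $2\le|T|\le k$. The intensity of $G$ is a constant
\begin{equation}
\rho_G=\rho+O(\rho/\Lambda)=\rho+o(1/L).
\label{rhoG}
\end{equation}

\medskip\noindent\textit{Overflow.}
The layer $G$ does not yet guarantee (\ref{queue}). We supplement it with drop-tail:
\begin{equation}
D_n'=G_n\vee\one\{\ell_n'>L-1\},\qquad\ell_{n+1}'=(\ell_n'+X_n-D_n')^+\in[0,L].
\label{backstop}
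\end{equation}
When the partial sums of the $X_i$, begun at any time, first reach $-L$ or below, this queue is empty, whatever its earlier state and the values of $G$. By the central limit theorem, such an {\em emptying} takes place within $\lceil L^2\rceil$ steps with probability at least $c$. Hence an interval of length $t$ contains one except with probability at most $Ce^{-ct/L^2}$. In particular, (\ref{backstop}) has a unique solution on $\mathbb Z$, and this solution depends only on the past.

\begin{lemma}\label{lem:overflow}
Uniformly in $n$, $\Prob(D_n'\ne G_n)\le CL^{-6k^2}$.
\end{lemma}

\begin{pf}
Outside an event of negligible probability, $V_n\le H+2h$ and the last zero $s\le n$ of $\ell'$ satisfies $n-s\le L^3$. Put $I=[s,n)$. Then $\ell_n'\le\sum_I(X_i-G_i)$, while (\ref{V}) gives $\sum_I(X_i-\rho-u_i/2)\le H+2h$. Thus $\ell_n'>L-1$ implies
\begin{equation}
\sum_{i\in I}(\rho+u_i/2-G_i)>(B+1)h .
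\label{deficit}
\end{equation}
We bound the probability of (\ref{deficit}) for a fixed interval $I$ of length $l$.

Put $\theta=1/\Lambda$ and $b=B+\theta l/m$. The number of pulses touching $I$ is a sum of independent bits. Its mean is at most $C\varepsilon(l/m+\Lambda)\le C\varepsilon\Lambda b$. By Chernoff's bound it exceeds $b$ with probability at most $(C\varepsilon\Lambda)^b\le L^{-B/2}$. Otherwise $\sum_Iv_i\le Bh+\theta\rho l$, and (\ref{deficit}) implies
\begin{equation}
\sum_{i\in I}(w_i-G_i)>h,\qquad w_i=\rho(1+\theta)+u_i/2-v_i .
\label{deficit2}
\end{equation}

Condition on the gaps and the pulses. Suppose for the moment that every compensating layer is replaced by independent bits of the same intensity. Then the $G_i$ are independent, with intensities $y_i=\rho(1+4\theta)+u_i-v_i\le\theta$. Therefore
\[
-\ln\E e^{-\theta G_i}\ge(1-e^{-y_i})(1-e^{-\theta})\ge\theta(1-\theta)y_i\ge\theta(w_i+\theta\rho),
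\]
and (\ref{deficit2}) has probability at most $\exp(-\theta h-\theta^2\rho l)$.

At most $2l/m+3(s_*+1)$ of the intervals $J_{s,i}$ meet $I$. Restoring their true laws multiplies the probability by at most $2$ for each of them. Since $1/m=o(\theta^2\rho)$ and $s_*=O(\ln\ln L)$, the result is negligible. Summing over the at most $L^3$ choices of $I$ gives the bound $CL^{3-B/2}=CL^{-6k^2}$.
\end{pf}

\noindent\textit{Exact cancellation.}
Finally, we remove the small errors that remain,
\[
\Delta(T)=\kappa_{D'}(T)+\rho_G\one\{|T|=1\},\qquad1\le|T|\le k .
\]
We correct them one set at a time, in the spirit of Ref.~\cite{AGM03}. Our corrections only add losses, so they cannot cause an overflow.

\begin{pf}[Proof of the upper bound in Theorem~\ref{th:main}]
Lemma~\ref{lem:overflow} and the properties of $G$ give
\begin{equation}
|\Delta(T)|\le CL^{-6k^2}.
\label{near}
\end{equation}

We also need decay with the diameter. If $\diam T>L^3$, then $T$ has consecutive points $n<n'$ with $t=n'-n\ge\diam T/k$. Restart $V$ from $0$ at $n$, and restart $\ell'$ from $0$ at the midpoint of $[n,n']$. Pulses and compensating layers have range at most $C\Lambda m<t/3$. The modified $D'$ on $[n',\infty)$ is therefore independent of $D'$ on $(-\infty,n]$. By (\ref{restart}), the emptying estimate and $m\le L^2$, it differs from the true $D'$ on $[n',\infty)$ with probability at most $Ce^{-ct/L^2}$. Property (c) gives
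\begin{equation}
|\Delta(T)|\le C\exp[-c(\diam T)^{1/3}]\qquad(\diam T>L^3).
\label{far}
\end{equation}

Put $\rho_T=L^{-2}(1+\diam T)^{-k-1}$. Since $2k+3k(k+1)<6k^2$, the bounds (\ref{near}) and (\ref{far}) imply $|\Delta(T)|\le c_k(\rho_T/2)^k$ for all $T$, when $L$ is large. For each $T$ we may thus apply Lemma~\ref{lem:real} with $J=T$ and parameter $\rho_T$, taking $a(T)=-\Delta(T)$ and $a=0$ on proper subsets. Let $D$ be the maximum of $D'$ and of independent layers with these laws.

At most $C(1+t)^{k-1}$ of the sets containing a given $n$ have diameter $t$. Hence $\rho'=\sum_{T\ni n}\rho_T$ is $O(L^{-2})$, and it does not depend on $n$. By (a), $\kappa_D(T)=0$ for $2\le|T|\le k$, and $D$ has constant intensity $\rho_G+\rho'$. By (b), the losses are exactly $k$-wise independent. By (\ref{rhoG}), their probability is
\[
r=1-e^{-\rho_G-\rho'}\le\frac{\sigma^2}{2L}\bigl[\,j\ln L-j\ln\ln L+K+o(1)\bigr].
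\]

Since $D\ge D'$, the real queue $\ell_n=\sup_{s\le n}\sum_{s\le i<n}(X_i-D_i)$ is at most $\ell_n'\le L$. If $D_n=0$, then $\ell_n'\le L-1$. Thus (\ref{queue}) holds. Each decision uses only past gaps and random variables independent of the traffic, so the construction is causal.

We choose the laws in Lemma~\ref{lem:real} consistently under the shift by $2^{s_*}m$. The whole process is then a function of independent, identically distributed blocks of data, and this function commutes with that shift. Translating the construction by an independent uniform element of $\{1,\dots,2^{s_*}m\}$ makes it stationary and ergodic. This preserves causality. It also preserves the joint law of any $k$ losses, which is the same for every translation.
\end{pf}

\section{Discussion and Conclusion}

The form of (\ref{headline}) has a simple interpretation. Steady dropping at rate $r$ leaves the queue near the top of the buffer for a fraction of about $e^{-2rL/\sigma^2}$ of the time. Each visit there forces about $1/r$ additional losses within $1/r^2$ arrivals. For independent losses this would be a deviation of $r^{-1/2}$ standard deviations, and the moment of order $2j$ allows such a deviation with probability only about $r^j$. Equating the two probabilities gives (\ref{headline}). Theorem~\ref{th:ineq} shows that no causal rule escapes this obstruction. The construction shows that it is the only one, up to the bounded term, although independence imposes infinitely many equations.

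These results delimit the conclusion of Ref.~\cite{SCYL}. A variance-to-mean ratio of order $L$ is shared by all causal rules whose loss probability is comparable to that of drop-tail. If the loss probability is raised by a large factor $x$, the best attainable ratio is of order $Le^{-x}/x$, until it becomes of order one. Comparison of Theorems~\ref{th:fano} and \ref{th:main} shows that, once the ratio has been brought down to $2$, the complete removal of two-point and three-point correlations costs only a further $O(1/L)$ in loss probability.

For protocols and codes designed on the assumption of uncorrelated losses, this is a quantitative warning. At a critically loaded node of the kind considered here, the assumption can hold only if the node discards about $\ln L$ times as many packets as drop-tail does. Even a perfect traffic forecast would not change this leading factor.

We have assumed packets of equal length, exactly critical load, and traffic that does not react to losses; TCP feedback is outside the model. The rule of Theorem~\ref{th:main} is an existence proof and is not proposed as a router algorithm, whereas the rule of Theorem~\ref{th:fano} needs only two counters. We have not determined the bounded terms, the behavior when $k$ grows with $L$, or the second-order term for rules that know the future.

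\end{document}
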